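# The price of non-crossing in double kernel local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Double kernel local linear quantile regression is a local likelihood method in which the kernel applied to the response may be chosen freely. We determine how accurate the method can be if its curves are not to cross, at any levels in (0, 1) or anywhere in the closed design interval, with probability tending to one. Kernels and bandwidths are non-random and common to all levels and covariate values, but may depend on the sample size and on the true distribution. Under regularity conditions and bounded conditional second moments, the usual rate $n^{-2/5}$ is attainable if and only if $y^4P(|Y|>y\mid X=x)\to0$ at both ends of the interval. For tails of order $y^{-\alpha}$, $1<\alpha\le4$, the attainable rates are exactly those slower than $n^{-2(\alpha-1)/(4\alpha-1)}$. For Cauchy tails no polynomial rate is attainable. The lower bounds hold for every symmetric response kernel, and an explicit kernel matches them.

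*Keywords:* Convolution smoothing; Heavy tails; Hyperbolic distribution; Lower bound; Quantile crossing

## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) are usually fitted one level at a time, so the fitted curves need not be ordered. Smoothing the loss function appears to make such *quantile crossing* much less common. This paper asks how far smoothing can go towards removing it. We study the double kernel local linear estimator of Jones and Yu (2007), a successor to that of Yu and Jones (1998). It maximises a local likelihood from a family of distributions with exponential tails, each member of which corresponds to a kernel $G$ in the response direction. Jones and Yu had not seen its curves cross. They obtained a formula for the derivative of the estimator with respect to the level, but left the sign of that derivative unsettled in general.

The closest earlier work concerns linear models. Unsmoothed regression quantiles are ordered at the design mean (Bassett and Koenker, 1982). Neocleous and Portnoy (2008) showed that ordering fails outside a vanishing neighbourhood of that point and can be recovered on suitable grids of levels. The loss of Jones and Yu is now known as the convolution-smoothed check loss (Fernandes *et al.*, 2021, He *et al.*, 2023). Fernandes *et al.* noted monotonicity at the design mean and developed asymptotics for the derivative in the level, over compact sets of levels. Saleh and Saleh (2021) gave empirical evidence that a log cosh loss, which corresponds to a logistic kernel, greatly reduces crossing. One may also sort the fitted values afterwards (Chernozhukov *et al.*, 2010), although the result is no longer a local likelihood estimator. We know of no earlier lower bound that applies to all smoothing kernels.

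We treat all levels at once and optimise over the whole family of kernels. The answer depends on the tails of the response. Roughly speaking, non-crossing costs nothing to first order when four moments exist, and costs a power of $n$ when the tail index is less than four. Both the dividing condition and the power are found exactly.

Section 2 describes the estimators. Section 3 gives the conditions and the accuracy of an arbitrary kernel (Section 3.1), the main theorems (Section 3.2), the lower bound (Section 3.3), the matching kernel (Section 3.4) and the consequences for familiar kernels (Section 3.5). Section 4 comments on the scope of the results. Proofs are in the Appendix.

## 2. The family of estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f_X$ on $[0,1]$. Write $F(y|x)$, $f(y|x)$ and $q_\beta(x)$ for the conditional distribution function, density and $\beta$-quantile, and put
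$$T_x(y)=P(|Y|>y\mid X=x).$$
For a kernel $K$, a bandwidth $h$ and a point $x\in[0,1]$, let
$$N=nh,\quad Z_i=\frac{X_i-x}{h},\quad K_i=K(Z_i),\quad \bar Z=\frac{\sum K_iZ_i}{\sum K_i},\quad u_i=Z_i-\bar Z.$$

Let $G$ be any distribution function with a symmetric density $g$. The response bandwidth is absorbed into $G$, so that the usual choice is $G(t)=G_0(t/\sigma)$ for a fixed $G_0$. For a line $\ell(z)=m+b(z-\bar Z)$, put $e_i=\ell(Z_i)-Y_i$. The fitted line $\ell_\beta$ minimises the convex function
$$\sum_iK_i\int_0^{e_i}\{G(t)-\beta\}\,dt. \tag{2.1}$$
Equivalently, it solves equations (3.2) of Jones and Yu (2007), which we write as
$$\sum_iK_iG(e_i)=\beta\sum_iK_i,\qquad \Psi(\ell)\equiv\sum_iK_iu_iG(e_i)=0. \tag{2.2}$$
The estimator is $\hat q_\beta(x)=\ell_\beta(0)$. If the solution is not unique, any solution may be taken.

We measure the amount of smoothing in the response by
$$\epsilon=\int\min(t^2,1)\,dG(t).$$
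When $G_0$ has finite variance, $\epsilon\asymp\sigma^2$. A *tuning* is a non-random sequence $(h,G)=(h_n,G_n)$, not depending on $\beta$ or $x$, with $h\to0$, $N\to\infty$ and $\epsilon\to0$. The shape of $G_n$ may change with $n$, need not be unimodal, and may be chosen with knowledge of $F$.

A tuning *has rate* $r_n$ if $\hat q_\beta(x)-q_\beta(x)=O_P(r_n)$ for each fixed $\beta\in(0,1)$ and $x\in[0,1]$. Its probability of non-crossing is
$$\pi_n=P\{\beta\mapsto\hat q_\beta(x)\text{ is nondecreasing on }(0,1)\text{ for every }x\in[0,1]\}.$$

## 3. The best non-crossing estimator in the family

### 3.1. Conditions and accuracy

The following conditions are assumed throughout.

1. $f_X$ is positive and Lipschitz on $[0,1]$.
2. $K$ is a symmetric Lipschitz density, positive on $(-1,1)$, zero elsewhere and nonincreasing on $[0,1]$.
3. $F(y|x)$ is twice continuously differentiable on $[0,1]\times\mathbb R$, $f$ is positive and bounded, and for some constant $A$,
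$$F(1-F)\le A(1+|y|)f,\qquad |\partial_x\log f|+(1+|y|)\,|\partial_y\log f|\le A(1+|\log f|).$$
4. Not all the curves $q_\beta$ are straight lines.

Conditions (3) and (4) cover location-scale models with normal, logistic or Student errors, provided that the location and the positive scale are twice continuously differentiable and are not both linear.

The first result shows that $\epsilon$ is the right measure of smoothing. No choice of kernel can make the two sources of bias cancel everywhere.

**Proposition 1.** *A tuning has rate $r_n$ if and only if $h^2+\epsilon+N^{-1/2}=O(r_n)$.*

### 3.2. Theory

By Proposition 1, the best rate available to the method is $n^{-2/5}$.

**Theorem 1.** *Assume Conditions (1)–(4) and $\sup_xE(Y^2|X=x)<\infty$. A tuning with rate $n^{-2/5}$ and $\pi_n\to1$ exists if and only if*
$$y^4\,T_x(y)\to0\quad\text{as }y\to\infty,\quad\text{for }x=0\text{ and }x=1. \tag{3.1}$$
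*When (3.1) holds, any $h\asymp n^{-1/5}$ may be used, and $G$ may be chosen with $\epsilon=o(n^{-2/5})$.*

In the latter case, expansion (A1) below shows that $G$ has no effect on the limiting distribution of the estimator. The next theorem gives the exact price of heavier tails.

**Theorem 2.** *Assume Conditions (1)–(4), and let $T_x(y)\asymp y^{-\alpha}$ uniformly in $x\in[0,1]$ and $y\ge1$. For $1<\alpha\le4$, put*
$$\rho_n=n^{-2(\alpha-1)/(4\alpha-1)}.$$

*(a) If $1<\alpha\le4$, a tuning with rate $r_n$ and $\pi_n\to1$ exists if and only if $r_n/\rho_n\to\infty$.*

*(b) If $1<\alpha\le4$, every tuning with a rate $r_n=o(\rho_n)$ has $\pi_n\to0$.*

*(c) If $0<\alpha\le1$, every tuning with rate $n^{-\kappa}$ for some $\kappa>0$ has $\pi_n\to0$.*

For Student errors on three and two degrees of freedom, the barriers are $n^{-4/11}$ and $n^{-2/7}$. With four degrees of freedom, the rate $n^{-2/5}$ is unattainable but every slower rate is attainable.

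### 3.3. The lower bound

We first describe the mechanism informally. When $g$ is positive and continuous, the formula in Section 3.7 of Jones and Yu (2007) shows that $\partial\hat q_\beta(x)/\partial\beta$ has the sign of
$$Q=\sum_iK_iZ_i(Z_i-\bar Z)\,g(e_i). \tag{3.2}$$
Observations with $Z_i$ between $0$ and $\bar Z$ contribute negatively. At an end of the design interval, they form a positive fraction of the local sample.

Suppose that the fitted line passes through such an observation, isolated at distance $D$ from the bulk of the data. The centre of $g$ has height at least of order $\epsilon^{-1/2}$. At a typical distance of order $D$, its height is at most of order $\epsilon/D$. The bulk can therefore outweigh this one observation only if $D\lesssim N\epsilon^{3/2}$. When $\epsilon\asymp N^{-1/2}$, this means $D\lesssim N^{1/4}$, which explains the fourth moment.

A proof must allow for irregular kernels, and for fitted lines that tilt to meet other observations. Put $L=\log n$ and define $y_n$ by $NT_0(y_n)=L$. Let
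$$\psi(y)=\int_{|t|>1}f(y-t|0)\,dG(t),\qquad \psi^*(y)=\sup_{a>0}\frac1{2a}\int_{y-a}^{y+a}\psi(v)\,dv.$$
We consider tunings such that, for some $\kappa>0$ and all large $n$,
$$\max(h,N^{-1},\epsilon)\le n^{-\kappa}. \tag{3.3}$$

**Proposition 2.** *Under (3.3), there are positive constants $\eta,c_1,c_2,C_1$ with the following properties. With probability tending to one, $\hat q_\beta(0)$ fails to be nondecreasing in $\beta$ whenever some observation satisfies*
$$\eta h\le X_j\le2\eta h,\qquad |Y_j|\ge y_n,\qquad N\epsilon^{1/2}\psi^*(Y_j)\le c_1. \tag{3.4}$$
*Moreover, for any non-random sequence $D\ge\max(2y_n,\,C_1N\epsilon^{3/2})$,*
$$\pi_n\le\exp\{-c_2NT_0(D)\}+o(1). \tag{3.5}$$

### 3.4. A kernel that attains the bound

Let $k_v(t)=\tfrac32v^3(v+|t|)^{-4}$, which is a density of scale $v$, and let $J=\lceil\log_2n\rceil$. Take
$$g(t)=\frac{1-2\sigma^2}{\sigma}\Big(1-\frac{|t|}{\sigma}\Big)_++\sigma^2k_D(t)+\frac{\sigma^2}{J}\sum_{j=1}^Jk_{2^j}(t). \tag{3.6}$$
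Then $\epsilon\asymp\sigma^2$. The first term is an ordinary triangular kernel. The second reaches the most extreme responses near the ends of the interval. The third covers the remaining distances. Write $\delta=hL+(L/N)^{1/2}$.

**Proposition 3.** *Use the kernel (3.6) with $D\ge L^4$, and assume (3.3). Let $M\ge1$ be non-random with $P(\max_i|Y_i|\le M)\to1$. Suppose that, for $x=0$ and $x=1$,*
$$NT_x(D/2)\to0,\qquad NT_x\{D/(2L^3)\}\le n^{o(1)},$$
*and that*
$$D=o(N\sigma^3),\qquad L^3M\delta^2=o(N\sigma^3),\qquad L^3M=o(N).$$
*Then $\pi_n\to1$.*

### 3.5. Examples

The same arguments apply to kernels of fixed shape.

**Theorem 3.** *Assume Conditions (1)–(4) and let $G(t)=G_0(t/\sigma)$.*

*(a) If $G_0$ is uniform, normal or logistic, $h\asymp n^{-a_1}$ and $\sigma\asymp n^{-a_2}$ with $0<a_1,a_2<1$, then $\pi_n\to0$.*

*(b) Let $G_0$ be Student's distribution on $\gamma>1$ degrees of freedom, and let $Y$ have finite moments of all orders. Bandwidths giving both rate $n^{-2/5}$ and $\pi_n\to1$ exist if and only if $\gamma<3$.*

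Part (a) covers the uniform response kernel used by Jones and Yu, with all the bandwidths allowed in their Theorem 1, even when the errors are normal. The case $\gamma=2$ of part (b) corresponds to the hyperbolic member of their family of distributions. For it, $h\asymp n^{-1/5}$ and $\sigma\asymp n^{-1/4}$ suffice.

## 4. Closing remarks

The shape of the response kernel matters little for first-order accuracy, but it can decide whether the curves cross. For responses with all moments finite, Theorem 3 gives an asymptotic reason to prefer the hyperbolic likelihood to the uniform-based and log $F$ likelihoods. Theorems 1 and 2 show how much can be gained by any further change of kernel.

The crossings behind the lower bound occur at an end of the design interval, when the fitted line passes an extreme response. They are therefore compatible with the well-ordered plots that Jones and Yu obtained at a few fixed levels. The bound also concerns only the estimator (2.2), with one non-random tuning for all levels. It does not restrict rearranged or penalised estimators, or bandwidths that vary with the level or the data, such as the practical selectors of Jones and Yu. Rather, it shows that when (3.1) fails, some departure from the family studied here is necessary.

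## Appendix: proofs

Throughout, $n$ is large and $\langle y\rangle=1+|y|$. The local window is $I=\{z\in[-1,1]:x+hz\in[0,1]\}$.

### A.1. Proof of Proposition 1

Let $R=h^2+\epsilon+N^{-1/2}$. Define the probability measure $\mu_n(dt)=\epsilon^{-1}\min(t^2,1)\,dG(t)$ and the function
$$\Delta(y,x,t)=\frac{F(y+t|x)+F(y-t|x)-2F(y|x)}{2\min(t^2,1)}.$$
This extends to a jointly continuous function for $t\in[-\infty,\infty]$, with value $\partial_yf/2$ at $t=0$ and $1/2-F$ at $t=\pm\infty$. By the symmetry of $G$,
$$E\{G(y-Y)|X=x\}=F(y|x)+\epsilon\int\Delta(y,x,t)\,d\mu_n(t).$$

Fix $\beta$ and $x$. Write $q,q',q''$ for $q_\beta$ and its derivatives at $x$, and put $f=f(q|x)$, $\Delta_n=\int\Delta(q,x,t)\,d\mu_n(t)$ and $\mathbf z=(1,z)^T$. At the line $q+hq'z+Rv^T\mathbf z$, the gradient in $v$ of (2.1) divided by $NR^2$ is
$$(NR)^{-1}\sum_iK_i\mathbf z_i\{G(e_i)-\beta\}.$$
Uniformly for bounded $v$, Taylor expansion shows that its mean is
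$$\frac{f_X(x)}R\int_IK(z)\,\mathbf z\,\big\{f\cdot(Rv^T\mathbf z-\tfrac12h^2q''z^2)+\epsilon\Delta_n\big\}\,dz+o(1).$$
Since $G$ converges weakly to a point mass at zero, its centred part differs from
$$(NR)^{-1}\sum_iK_i\mathbf z_i\,[1\{Y_i\le q_\beta(X_i)\}-\beta]$$
by a term of variance $o\{1/(NR^2)\}=o(1)$, again uniformly.

Integrating from $0$ to $v$ shows that, up to a term free of $v$, the normalised objective is $\frac12v^TVv+W_n^Tv+o_P(1)$ for each $v$. Here $V$ is fixed and positive definite, and $W_n=O_P(1)$. Every minimiser of a convex function of this form equals $-V^{-1}W_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). Hence
$$\hat q_\beta(x)-q_\beta(x)=h^2\chi_xq''-\epsilon\Delta_n/f+N^{-1/2}\xi_n+o_P(R). \tag{A1}$$
Here $\xi_n$ does not involve $G$ and has a nondegenerate normal limit, by the central limit theorem. Also
$$\chi_x=\frac{s_2^2-s_1s_3}{2(s_0s_2-s_1^2)},\qquad s_k=\int_Iz^kK(z)\,dz.$$
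This proves sufficiency. Note that $\chi_x$ is a positive constant on $(0,1)$, whereas $\chi_0<0$ by the Cauchy–Schwarz inequality.

Conversely, suppose that the tuning has rate $r_n$ and that $R/r_n\to\infty$ along a subsequence. Along a further subsequence, $(h^2,\epsilon,N^{-1/2})/R\to(\lambda_1,\lambda_2,\lambda_3)$ and $\mu_n\to\mu$ weakly on $[-\infty,\infty]$. Dividing (A1) by $R$ gives $\lambda_3=0$ and
$$\lambda_1\chi_x\,q_\beta''(x)\,f\{q_\beta(x)|x\}=\lambda_2\int\Delta\{q_\beta(x),x,t\}\,d\mu(t)$$
for all $\beta$ and $x$. Condition (4) rules out $\lambda_2=0$. Every factor other than $\chi_x$ is continuous at $x=0$, so both sides vanish there. Thus $\int\Delta(y,0,t)\,d\mu(t)=0$ for all $y$.

Let $y$ be the largest maximiser of $F(y+1|0)-F(y|0)$. Then $\Delta(y+1,0,t)-\Delta(y,0,t)$ is nonpositive at $t=0$ and negative for all other $t\in[-\infty,\infty]$. So $\mu$ is the point mass at zero. This gives $\partial_yf(y|0)\equiv0$, which is impossible. ∎

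### A.2. Preliminaries

From now on (3.3) holds, so $\delta$ is bounded by a negative power of $n$. All statements remain valid along subsequences. Put $\theta=L^{-2}$ and $H=\min(F,1-F)$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, $x$, $\beta$ or the line $\ell$.

*Consequences of Condition (3).* The first inequality says that $\partial_y\operatorname{logit}F\ge1/(A\langle y\rangle)$. Hence $T_x(y)\le Cy^{-1/A}$, and we can fix $B>0$ such that $T_x(n^B)\le n^{-3}$ for all $x$. Call a value of $f$ *small* if it is less than $n^{-B-3}$. For each $x$, the small values carry conditional probability at most $3n^{-3}$.

Let $d=|x-x'|+|y-y'|/\langle y\rangle\le1/L$. By the second inequality and Gronwall's lemma, $1+|\log f|$ changes by a bounded factor between $(x,y)$ and $(x',y')$. Therefore
$$|\log f(y'|x')-\log f(y|x)|\le CLd\quad\text{unless both values are small}. \tag{A2}$$
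Integrating over a distance $\langle y\rangle/L$ on either side of $y$ gives $f\le CLH/\langle y\rangle+n^{-B-3}$. Consequently
$$f\le CL(H+n^{-2})\ \text{ for all }y,\qquad f\le CL(H+n^{-2})/\langle y\rangle\ \text{ for }|y|\le n^B. \tag{A3}$$

*Counts.* Let $\nu$ be the measure on $I\times\mathbb R$ with density $Nf_X(x)f(y|x)$, and let $\hat\nu$ count the points $(Z_i,Y_i)$ in $I\times\mathbb R$. Write $\nu(\phi;S)=\int_S\phi(z)\,d\nu$, and similarly for $\hat\nu$. Let $U$ have density proportional to $K$ on $I$. Put $\bar z=EU$ and $N'=\nu(K;I\times\mathbb R)\asymp N$.

A *band* is a half-plane bounded by a non-vertical line, the region between two such parallel lines, or the whole plane. Let $S(\ell,v)=\{|y-\ell(z)|\le v\}$, and define the *depth* of a line by
$$\Lambda(\ell)=\min\big[\nu\{K;y\le\ell(z)\},\ \nu\{K;y>\ell(z)\}\big].$$
By (A3), for $0\le v\le1/L$,
$$\Lambda(\ell\pm v)+1\le C\{\Lambda(\ell)+1\},\qquad \nu\{K;S(\ell,v)\}\le CLv\{\Lambda(\ell)+1\}. \tag{A4}$$

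We use the relative Vapnik–Chervonenkis inequality (Boucheron *et al.*, 2005, Theorem 5.1) in the following form. With probability tending to one, for every intersection of at most four half-planes, the number of observations in it differs from its expectation $a$ by at most $C\{(La)^{1/2}+L\}$. We work on this event. By (A2) and Condition (1), for all $x$ and every band $S'$ restricted to an interval of $z$-values,
$$|\hat\nu(S')-\nu(S')|\le C\big[hL\,\nu(S')+\{L\nu(S')\}^{1/2}+L\big]. \tag{A5}$$

On each side of zero, $K(z)|z|^k$ is a mixture of the interval indicators $1\{K(z)>a,\ |z|^k>a'\}$, with bounded total mass. Integrating (A5) and using Jensen's inequality first gives $\bar Z-\bar z=O(\delta)$. It then gives, for every band $S$,
$$\big|\hat\nu\{\phi(\cdot,\bar Z);S\}-\nu\{\phi(\cdot,\bar z);S\}\big|\le C\big[\delta\,\nu(K;S)+\{L\nu(K;S)\}^{1/2}+L\big], \tag{A6}$$
where $\phi(z,a)$ is any of $K(z)$, $K(z)(z-a)$ and $K(z)z(z-a)$. The right-hand side is always $O(\delta N)$. In particular, $\sum K_iZ_iu_i=\sum K_iu_i^2\asymp N$.

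Define $\Psi_0(\ell)=\sum K_iu_i1\{Y_i\le\ell(Z_i)\}$, so that
$$\Psi(\ell)=\int\Psi_0(\ell-t)\,dG(t).$$

**Lemma 1.** *For every $x$ and every line $\ell(z)=m+b(z-\bar Z)$ with $b\ne0$:*

*(i) $|\Psi_0(\ell)|\le C\{\Lambda(\ell)+L\}$;*

*(ii) $\operatorname{sgn}(b)\Psi_0(\ell)\ge-C\delta N$;*

*(iii) if $|b|\ge\theta\langle m\rangle/10$, then $\operatorname{sgn}(b)\Psi_0(\ell)\ge c\theta\Lambda(\ell)-CL^3$.*

*Proof.* Put $p(z)=F\{\ell(z)|x\}$. Since $\sum K_iu_i=0$, we may apply (A6) on the side of $\ell$ with the smaller weighted mass. This gives
$$|\Psi_0(\ell)-N'\operatorname{cov}\{U,p(U)\}|\le C\{\delta\Lambda+(L\Lambda)^{1/2}+L\}.$$
The covariance has the sign of $b$ and is $O(\Lambda/N)$, which proves (i) and (ii).

For (iii), take $b>0$, the other case being symmetric. The derivative of $\operatorname{logit}p$ is at least $b/\{A(\langle m\rangle+2b)\}\ge c\theta$. So, for $z>z'$,
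$$p(z)-p(z')\ge c\theta(z-z')\,p(z)\{1-p(z')\}\ge c\theta(z-z')\,p(z')\{1-p(z)\}.$$
With $U'$ an independent copy of $U$, it follows that
$$\operatorname{cov}\{U,p(U)\}\ge c\theta\,E\big[(U-U')^2p(U)\{1-p(U')\}\big].$$
If $Ep(U)\ge1/2$, then $E\{(U-z')^2p(U)\}\ge c$ for all $z'$, because $U$ has a bounded density. Otherwise the same holds for $1-p$. In both cases $N'\operatorname{cov}\{U,p(U)\}\ge c\theta\Lambda$. The error term is at most half of this plus $CL/\theta=CL^3$. ∎

**Lemma 2.** *Let $x_0\in\{0,1\}$, let $1\le\lambda_n\le n^{o(1)}$, and let $\tau$ be bounded by a negative power of $n$. Call observation $i$ extreme if $|X_i-x_0|\le2h$ and $NH(Y_i|x_0)\le\lambda_n$. With probability tending to one, no three extreme observations lie within vertical distance $\tau$ of one line.*

*Proof.* By (A2) and (A3), an observation is extreme with probability at most $C\lambda_n/n$, and the joint density at an extreme position is at most $CL\lambda_n/N$. In an offending triple, the middle observation lies within $2\tau$ of the chord joining the other two. Given those two, this has probability at most $C\tau L\lambda_n/n$. The expected number of offending triples is thus at most $C\tau L\lambda_n^3\to0$. ∎

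### A.3. Proof of Proposition 2

Here $x=0$ and $I=[0,1]$. The plan is to show that, without crossing, observation $j$ must be balanced in $\Psi=0$ by more weight than any one other observation carries, and that this much weight is unavailable.

*Step 1: a gap between the weights.* For $\bar z\le z<1$, Condition (2) gives
$$\tfrac12K(z)(z-\bar z)^2<\int_{\bar z}^1K(t)(t-\bar z)\,dt=\int_0^{\bar z}K(t)(\bar z-t)\,dt\le\tfrac12K(0)\bar z^2.$$
Multiplying by $K(z)\le K(0)$, and recalling that $K(1)=0$, we obtain
$$K^*\equiv\max_{\bar z\le z\le1}K(z)(z-\bar z)<K(0)\bar z.$$
Fix $0<\eta<\bar z/4$ so small that $K(2\eta)(\bar z-2\eta)(1-2\eta)>K^*+\eta$.

*Step 2: a consequence of non-crossing.* Suppose that $j$ satisfies (3.4) and that $\ell_\beta(0)$ is nondecreasing in $\beta$. The value $\ell_\beta(\bar Z)$ is always nondecreasing, as is seen by adding the optimality inequalities for (2.1) at two levels.

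Each convex summand of (2.1) is affine along the segment joining two minimisers. Hence $G(e_j)$ is the same for all minimisers at a given $\beta$. The minimisers are locally bounded in $\beta$ and have a closed graph, so $G(e_j)$ is continuous in $\beta$. By (2.2), it tends to $0$ and $1$ at the two ends of $(0,1)$.

Choose $\beta_1<\beta_2$ at which $G(e_j)$ equals $\eta$ and $1-\eta$, respectively. By Markov's inequality, $|e_j|\le(\epsilon/\eta)^{1/2}$ at both levels. The affine function $\ell_{\beta_2}-\ell_{\beta_1}$ is nonnegative at $0$ and $\bar Z$, and is at most $2(\epsilon/\eta)^{1/2}$ at $Z_j$. Since $Z_j/\bar Z\in[\eta,2/3]$, this function is bounded in absolute value on $[0,1]$ by $w=C\epsilon^{1/2}$. We take $w\ge(\epsilon/\eta)^{1/2}$.

Put $\ell=\ell_{\beta_1}$, with residuals $e_i$, and subtract the two equations $\Psi=0$. None of the $G(e_i)$ with $u_i<0$ decreases between the two levels. Therefore
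$$K^*+\eta-o(1)\le K_j|u_j|(1-2\eta)\le\int W(t)\,dG(t), \tag{A7}$$
where
$$W(t)=\sum_{u_i>0}K_iu_i\,1\{|e_i-t|\le w\}.$$

*Step 3: the line has small depth.* We show that, for a non-random $\lambda_n=n^{o(1)}$,
$$1+\Lambda(\ell)+\int_{|t|\le1}\Lambda(\ell-t)\,dG(t)\le\lambda_n. \tag{A8}$$
Take $Y_j\ge y_n$, the other case being symmetric. Note that $y_n\to\infty$ and $y_n\le n^B$.

Suppose first that $|b|\le\theta y_n$. For $|t|\le1$, the line $\ell-t$ stays above $y_n-\theta y_n-2$. By (A3),
$$\Lambda(\ell-t)\le CL\exp\{CL(\theta+1/y_n)\}=n^{o(1)}.$$

Suppose instead that $|b|>\theta y_n$. If $\ell-t$ fails the hypothesis of Lemma 1(iii), then $|\ell-t|\ge10|b|/\theta-1-|b|>y_n$ throughout $[0,1]$. In that case $\Lambda(\ell-t)\le CL$, and the conclusion of (iii) follows from (i). So the conclusion holds for every $t$. Integrating it and using $\Psi(\ell)=0$ gives $\int\Lambda(\ell-t)\,dG(t)\le CL^5$.

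This bounds the integral in (A8) in both cases. Put $\tau=\epsilon^{1/4}$. The set $\{|t|>\tau\}$ has $G$-mass at most $\epsilon^{1/2}$, so (A4) bounds $\Lambda(\ell)$ as well.

*Step 4: the range $|t|>\tau$.* By (A6), $W(t)\le C\nu\{K;S(\ell-t,w)\}+CL$. The last term contributes at most $CL\epsilon^{1/2}=o(1)$. By (A4) and (A8), the first term contributes at most $CLw\lambda_n=o(1)$ over $\tau<|t|\le1$. Over $|t|>1$, it contributes at most
$$CN\int_0^1\int_{-2w}^{2w}\psi\{Y_j+b(z-Z_j)+v\}\,dv\,dz.$$
Let $a=\max(|b|,4w)$. The image of $dv\,dz$ under $b(z-Z_j)+v$ has density at most $4w/a$ and is supported in $[-2a,2a]$. The double integral is therefore at most $16w\psi^*(Y_j)$, whatever the slope. By (3.4),
$$\int_{|t|>\tau}W(t)\,dG(t)\le Cc_1+o(1).$$

*Step 5: the range $|t|\le\tau$.* The observations counted by $W(t)$ lie in $S=S(\ell,2\tau)$, and $\nu(K;S)\le CL\tau\lambda_n=o(1)$. By (A5), those with $K_i\le\theta$ have total weight at most
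$$\int_0^\theta\hat\nu(S\cap\{K>a\})\,da\le C\nu(K;S)+CL\theta=o(1).$$

Now consider an observation in $S$ with $K_i>\theta$ and $Z_i\ge\eta$. By Condition (2), $K$ has integral at least $c\theta^2$ over each of $[0,Z_i]$ and $[Z_i,1]$. On one of these intervals $\ell\le Y_i+2\tau$, and on the other $\ell\ge Y_i-2\tau$. By (A3) and (A8), $NH(Y_i|0)\le CL^4\lambda_n$.

Lemma 2 shows that, with probability tending to one, there are at most two such observations. One of them is $j$, which has $u_j<0$. Thus $W(t)\le K^*+o(1)$ uniformly for $|t|\le\tau$. Together with Step 4, this contradicts (A7) if $c_1$ is small enough. The first assertion follows.

*Step 6: the probability bound.* The Hardy–Littlewood inequality states that $\{\psi^*>a\}$ has Lebesgue measure at most $3\|\psi\|_1/a$ (Rudin, 1987, Theorem 7.4). Since $\|\psi\|_1\le\epsilon$, the last condition of (3.4) fails on a set of measure at most $3N\epsilon^{3/2}/c_1$. This is at most $D/4$ if $C_1=12/c_1$.

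By the first inequality in Condition (3), $f(y|0)\ge cT_0(D)/D$ throughout one of $[D/2,D]$ and $[-D,-D/2]$. By (A2), each observation therefore satisfies (3.4) with probability at least $chT_0(D)-Chn^{-3}$. Independence gives (3.5). ∎

### A.4. Proof of Proposition 3

If $g$ is positive and continuous, the solution of (2.2) is unique. By the implicit function theorem, $\partial\hat q_\beta(x)/\partial\beta$ equals $Q\sum K_i$ divided by the positive determinant of $\sum K_i\mathbf z_i\mathbf z_i^Tg(e_i)$. It is therefore enough to show that $Q>0$ for all $x$ and $\beta$.

**Lemma 3.** *Let $g$ be positive, continuous, symmetric and nonincreasing on $[0,\infty)$. For $t\ge1/2$, let it be continuously differentiable with*
$$t|g'(t)|\le Cg(t),\qquad 1-G(t)\le CLt\,g(t). \tag{A9}$$
*Suppose that $M\ge1$, $\max|Y_i|\le M$, and $Ntg(t)\ge L^8$ for $1\le t\le LM$. For a fitted line, put $s=\langle m\rangle$, and let $\mathcal N(v)$ count the observations with $K_i>0$ and $|e_i|\le v$. If $s>LM$, then $Q>0$. If $s\le LM$, then $|b|\le\theta s$ and, for every $v\ge0$,*
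$$Q\ge cNg(s)-C\bar Z^2\big[g(0)\min\{L,\mathcal N(v)\}+Lg(v)\big]. \tag{A10}$$

*Proof.* For fixed $m$, $\Psi$ is increasing in $b$. We can thus bound the fitted slope by checking the sign of $\Psi$ at two trial slopes.

Let $s>LM$ and $|b|\le\lambda M$, with $\lambda$ fixed. By (A9), $g=g(m)\{1+O(1/L)\}$ between $m$ and every relevant $e_i$. Since $\sum K_iu_i=0$,
$$\Psi=g(m)\Big\{b\sum K_iu_i^2-\sum K_iu_iY_i+o(NM)\Big\}.$$
For large $\lambda$, this has the sign of $b$ at $b=\pm\lambda M$. So the fitted slope lies between these values, and $Q=g(m)\{\sum K_iu_i^2+o(N)\}>0$.

Now let $s\le LM$, and take a trial line with $b=\pm\theta s$. Lemma 1(iii) applies to $\ell-t$ for $|t|\le9s$, and we use Lemma 1(ii) for the other $t$. If $|t-m|\le c_0|b|$, with $c_0$ a small constant, then $\ell-t$ takes each sign on a part of $I$ of $K$-mass at least $c$. For these $t$, $\Lambda(\ell-t)\ge cN$ and $g(t)\ge g(9s)\ge cg(s)$. Hence
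$$\operatorname{sgn}(b)\Psi\ge c\theta^2Ns\,g(s)-CL^3-C\delta NLs\,g(s)>0.$$
The fitted slope therefore satisfies $|b|\le\theta s$.

To bound $Q$, write $g=g_1+g_2$ with $g_2=\min\{g,g(s/2)\}$. By (A9), $g_2$ is bounded by $Cg(s)$ and has Lipschitz constant at most $Cg(s)/s$. Replacing $e_i$ by $m-Y_i$ changes its contribution to $Q$ by $O\{\theta Ng(s)\}$. The function $g_2(m-y)$ is a mixture of indicators of horizontal bands, with total mass $g(s/2)$. By (A6), the contribution of $g_2$ is
$$N'\operatorname{var}(U)\,E\{g_2(m-Y)|X=x\}+o\{Ng(s)\}\ge cNg(s),$$
because $g_2(m-y)\ge g(s)$ for $|y|\le1$.

The contribution of $g_1$ is $\int_0^{s/2}Q_a\,d\{-g(a)\}$, where $Q_a$ sums $K_iZ_iu_i$ over $S_a=S(\ell,a)$. For $|v'|\le s/2$, we have $|b(z-\bar Z)|\le4\theta\langle m+v'\rangle$. By (A2), for $a\le s/2$,
$$\int_{-a}^af\{\ell(z)+v'|x\}\,dv'=\{1+O(1/L)\}\int_{-a}^af(m+v'|x)\,dv'+O(n^{-3}).$$
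Together with (A6), this gives $Q_a\ge c\nu(K;S_a)-CL$. So $Q_a<0$ forces $\nu(K;S_a)\le CL$, and hence $\hat\nu(K;S_a)\le CL$. Since $Z_iu_i\ge-\bar Z^2/4$, we always have
$$Q_a\ge-C\bar Z^2\min\{L,\mathcal N(a)\}.$$
Integrating separately over $a\le v$ and $a>v$ proves (A10). ∎

For the kernel (3.6), $g(0)\le2/\sigma$, $g(\sigma)\le3\sigma^2$, and
$$g(t)\ge\frac{c\sigma^2}{Lt}\quad(\tfrac12\le t\le n),\qquad g(t)\ge\frac{c\sigma^2}{D}\quad(0\le t\le D).$$
The first part of (A9) holds because it holds for each $k_v$. The second holds for $t\le n$ because $1-G(t)\le\sigma^2$. It holds for $t>n$ because every scale $v$ is at most $2n$ and $\int_t^\infty k_v=(v+t)k_v(t)/3$. Also $LM\le n$, and $N\sigma^2\ge1/\sigma$ exceeds every power of $L$. Thus Lemma 3 applies.

It remains to use (A10), with $v=\sigma$, when $s\le LM$. Here $Ng(s)\ge cN\sigma^2/(L^2M)$, which dominates $Lg(\sigma)$ because $L^3M=o(N)$. If $h\le x\le1-h$, then $\bar z=0$ and $\bar Z=O(\delta)$. The other negative term is then $O(\delta^2L/\sigma)$, which is $o\{Ng(s)\}$ by hypothesis.

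Otherwise the window lies within $2h$ of an endpoint. With probability tending to one, all responses there satisfy $|Y_i|\le D/2$. When $s>D/L^3$, every observation counted by $\mathcal N(\sigma)$ has $|Y_i|\ge s-1-2\theta s-\sigma>s/2$. There are three cases.

- If $s\le D/L^3$, then $Ng(s)\ge cN\sigma^2L^2/D$, which dominates $L/\sigma$.
- If $D/L^3<s\le D$, Lemma 2 gives $\mathcal N(\sigma)\le2$, and $Ng(s)\ge cN\sigma^2/D$ dominates $1/\sigma$.
- If $s>D$, then $\mathcal N(\sigma)=0$.

In every case $Q>0$. ∎

### A.5. Proofs of the theorems

**Proof of Theorem 1.** Suppose that (3.1) holds, and take $h\asymp n^{-1/5}$. Put
$$\sigma^2=\omega N^{-1/2},\qquad D=\omega^2N^{1/4},\qquad M=Ln^{1/2}.$$
Here $1/L\le\omega\to0$ so slowly that $NT_x(D/2)\to0$ at both endpoints, which (3.1) permits. Then $NT_x\{D/(2L^3)\}=O(L^{20})$ and $N\sigma^3=\omega^{3/2}N^{1/4}=\omega^{-1/2}D$. Also $L^3M\delta^2=O(L^6n^{1/10})$, and $M$ bounds the responses with probability tending to one, by the second moment assumption. Propositions 3 and 1 give sufficiency and the final assertion.

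Conversely, suppose that (3.1) fails. By reflection, we may assume that it fails at $x=0$. By Proposition 1, a tuning with rate $n^{-2/5}$ satisfies (3.3), $N\asymp n^{4/5}$ and $N\epsilon^{3/2}=O(N^{1/4})$.

Take $v_k\to\infty$ with $v_k^4T_0(v_k)\ge c$, and let $D_k$ maximise $y^5T_0(y)$ over $[0,v_k]$. Then
$$D_k\to\infty,\qquad D_k^4T_0(D_k)\ge c,\qquad T_0(D_k/2)\le32\,T_0(D_k).$$
Consider the sample sizes $n=\lceil\{\lambda/T_0(D_k)\}^{5/4}\rceil$, with $\lambda>0$ fixed. Along them, $NT_0(D_k)\asymp\lambda$ and $N^{1/4}\le C\lambda^{1/4}D_k$. Since $NT_0(D_k/2)$ is bounded, $D_k\ge2y_n$ eventually. For small $\lambda$, (3.5) applies with $D=D_k$ and gives $\liminf\pi_n<1$. ∎

**Proof of Theorem 2.** Let $1<\alpha\le4$ and $r_n/\rho_n\to\infty$. Put $\omega=\min(L,r_n/\rho_n)$ and
$$h=\rho_n^{1/2},\qquad\sigma^2=\omega\rho_n,\qquad D=\omega N^{1/\alpha},\qquad M=Ln^{1/\alpha}.$$
Then $Nh^3=N^{1/\alpha}$ and $N^{-1/2}\le h^2$, so the tuning has rate $r_n$. The tail conditions of Proposition 3 follow from $T_x(y)\le Cy^{-\alpha}$. The remaining conditions hold because
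$$N\sigma^3=\omega^{1/2}D,\qquad L^3M\delta^2=O(L^6N^{1/\alpha}h^{2-1/\alpha}),\qquad L^3M=L^4Nh^{3-1/\alpha}.$$
Hence $\pi_n\to1$.

Now let a tuning have rate $r_n$, with $r_n=O(\rho_n)$ along a subsequence. Along it, Proposition 1 gives (3.3) and
$$\frac{N\epsilon^{3/2}}{N^{1/\alpha}}\le C\,(nr_n^{1/2})^{1-1/\alpha}\,r_n^{3/2}=C\,(r_n/\rho_n)^{(4\alpha-1)/(2\alpha)}. \tag{A11}$$
Since $y_n=o(N^{1/\alpha})$, (3.5) applies with $D=\lambda N^{1/\alpha}$ for a large fixed $\lambda$. It gives
$$\pi_n\le\exp(-c\lambda^{-\alpha})+o(1),$$
which completes (a). In case (b), the left-hand side of (A11) tends to zero. It also does so in case (c), since then $N^{1-1/\alpha}\le1$. In both cases $\lambda$ may be arbitrarily small, so $\pi_n\to0$. ∎

**Proof of Theorem 3.** By (A2), some observation meets the first two conditions of (3.4) with probability at least $1-\exp(-cL)$. In (a), $\sup\psi^*\le C\int_{|t|>1}dG$ is smaller than every power of $n$. The third condition therefore holds automatically, and Proposition 2 gives $\pi_n\to0$.

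In (b), first let $\gamma\ge3$ and suppose that the rate is $n^{-2/5}$. By Proposition 1, (3.3) holds and $N\sigma^4=O(1)$. Also $\psi\le C\sigma^3\psi_0$, where
$$\psi_0(y)=\int_{|t|>1}f(y-t|0)\,t^{-4}\,dt.$$
This fixed function is integrable and vanishes at infinity, so its maximal function vanishes at infinity too. Hence $N\epsilon^{1/2}\psi^*(y)\to0$ uniformly over $|y|\ge y_n$, and again $\pi_n\to0$.

If $1<\gamma<3$, take $h\asymp n^{-1/5}$ and $\sigma\asymp n^{-a}$, where
$$\max\Big(\frac15,\frac2{5\gamma}\Big)<a<\frac4{5(\gamma+1)}.$$
This range is nonempty. Then $\epsilon=O(L\sigma^{\min(\gamma,2)})=o(n^{-2/5})$, and $N\sigma^{\gamma+1}$ grows as a power of $n$. The kernel satisfies (A9), with $g(0)\asymp1/\sigma$ and $g(t)\asymp\sigma^\gamma t^{-\gamma-1}$ for $t\ge1/2$.

The moment assumption allows $M=n^\zeta$ for any $\zeta>0$. For small $\zeta$, we have $Ng(s)\ge L^8/\sigma$ throughout $1\le s\le LM$. Lemma 3 with $v=0$ then gives $Q>0$ for all $x$ and $\beta$, with probability tending to one. ∎
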